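# Root-Exponential Sparse Approximation by the Empirical Features of a Reweighted Sample

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ℓ¹ kernel projection machine of Guo and Zhou outputs a combination of a few empirical features, which are eigenfunctions of an operator built from the sample. We ask how well $k$ features of one sample can approximate a function when the sampling weights may be chosen. For every Mercer kernel and every function satisfying a source condition of order $r\le 1/2$, we construct a sampling measure for which the error is $O(e^{-c\sqrt{rk}})$, with $c$ an absolute constant. No condition on the eigenvalues is needed. An example shows that the exponent is optimal up to the value of $c$. As a consequence, under polynomial eigenvalue decay the minimax learning rate is attained with $O(\log^2m)$ features of a reweighted sample of size $m$, whereas a power of $m$ is needed if the features ignore the labels. The proof rests on a block Cholesky elimination, valid for every kernel, whose pivot blocks are well conditioned and whose error decreases geometrically.

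**Keywords:** learning theory, empirical features, sparse approximation, reproducing kernel Hilbert space, restricted invertibility

## 1 Introduction

We study which functions can be sparse outputs of the learning algorithm of Guo and Zhou [9], a variant of the kernel projection machine [3]. Its features move with the sample, and we determine how much approximation power this freedom contains.

Let $K$ be a Mercer kernel on a compact metric space $X$, with reproducing kernel Hilbert space $(\mathcal H_K,\|\cdot\|)$. Write $K_x=K(\cdot,x)$ and $\kappa=\sup_x\sqrt{K(x,x)}$. A finite Borel measure $\mu$ on $X$ defines a compact positive operator
$$L_\mu f=\int_X f(x)K_x\,d\mu(x),\qquad f\in\mathcal H_K .$$
A *feature* of $\mu$ is an eigenfunction of $L_\mu$ with a positive eigenvalue. Fix a probability measure $\rho_X$, put $L_K=L_{\rho_X}$, and denote its eigenvalues by $\lambda_1\ge\lambda_2\ge\cdots$. We consider functions satisfying the *source condition*
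$$f=L_K^r g\quad\text{with } r>0,\ g\in\mathcal H_K. \tag{1}$$

For data $\mathbf z=\{(x_j,y_j)\}_{j=1}^m$, let $\mu_{\mathbf x}$ be the empirical measure of the inputs, and let $(\lambda_i^{\mathbf x},\phi_i^{\mathbf x})$ be an orthonormal eigensystem of $L_{\mu_{\mathbf x}}$. The $\phi_i^{\mathbf x}$ with $\lambda_i^{\mathbf x}>0$ are the *empirical features*. Least squares over their span, with an ℓ¹ penalty of size $\gamma>0$, gives [9, Theorem 1]
$$f^{\mathbf z}_\gamma=\sum_{\lambda_i^{\mathbf x}>0}\operatorname{sgn}(S_i^{\mathbf z})\Big(|S_i^{\mathbf z}|-\frac{\gamma}{2\lambda_i^{\mathbf x}}\Big)_+\phi_i^{\mathbf x},\qquad S_i^{\mathbf z}=\frac1{m\lambda_i^{\mathbf x}}\sum_{j=1}^m y_j\phi_i^{\mathbf x}(x_j). \tag{2}$$

When the regression function satisfies (1), Guo and Zhou bound the number of nonzero terms in (2) by a power of $m$ for polynomially decaying eigenvalues, and by $O(\log m)$ for exponentially decaying ones. Later work treats concave penalties [8], other thresholding rules [16] and principal components of spline designs [7]. In these papers the sample weights are uniform. Bach [1] optimizes the sampling density for kernel quadrature and random features, and the resulting number of terms is governed by the effective dimension. We know of no earlier study of how sparse a given function can be made by the choice of the measure that defines the features.

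Define
$$\sigma_k(f,\mu)=\inf\{\operatorname{dist}(f,E):\ E\text{ is spanned by at most }k\text{ features of }\mu\},$$
with distance measured in $\mathcal H_K$. Such a space $E$ is invariant under $L_\mu$, so it is spanned by at most $k$ members of an orthonormal eigenbasis. Our main result, proved in Section 5, is the following.

**Theorem 1.** *There are absolute constants $C,c>0$ with the following property. Let $K$ be any Mercer kernel, assume (1), and put $\bar r=\min\{r,1/2\}$. Then there is a discrete probability measure $\mu$ on the support of $\rho_X$ such that*
$$\sigma_k(f,\mu)\le C\kappa^{2r}\|g\|\,e^{-c\sqrt{\bar rk}}\qquad\text{for all }k\ge1. \tag{3}$$
*If $K$ has no zeros, $\mu$ can be chosen so that, in addition, for $x_1,x_2,\dots$ drawn independently from $\mu$, the quantity $\limsup_{m\to\infty}\sigma_k(f,\mu_{\mathbf x})$ almost surely obeys the same bound for all $k$.*

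**Remark 1.** Gaussian and Matérn kernels have no zeros. For such kernels the approximating spaces in our proof are sums of entire eigenspaces, so no choice of eigenbasis is involved. If $\tilde f$ is a combination of $k$ of the $\phi_i^{\mathbf x}$, then with the labels $y_j=\tilde f(x_j)$ the output (2) has at most $k$ terms and tends to $\tilde f$ as $\gamma\to0$. Thus, for these kernels, the outputs of (2) with $O(\log^2(1/\epsilon))$ terms come within $\epsilon$ of any function satisfying (1).

The square of the logarithm cannot be removed.

**Theorem 2.** *For each $r>0$ there are $X$, $K$, $\rho_X$ and a function $f$ satisfying (1), with $\kappa\le1$ and $\|g\|\le1$, such that for a constant $c_r>0$,*
$$\sigma_k(f,\mu)\ge c_r\,e^{-5\sqrt{rk}}$$
*for every probability measure $\mu$ on $X$ and every $k\ge1$.*

So, for $r\le1/2$ and small $\epsilon$, the worst-case number of features needed for accuracy $\epsilon$ is of exact order $r^{-1}\log^2(1/\epsilon)$. Features chosen without reference to $f$ behave very differently, as a standard argument of Kashin's type [10] shows.

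**Proposition 1.** *Let $\{\psi_a\}$ be an orthonormal system in $\mathcal H_K$, possibly random. For each $k$ there is a deterministic $f$ satisfying (1) with $\|g\|\le1$ whose best $k$-term approximation from $\{\psi_a\}$ has mean square error at least $\lambda_{12k}^{2r}/2$.*

When $\lambda_i\asymp i^{-\alpha}$, features built from the inputs alone therefore need at least of order $\epsilon^{-1/(\alpha r)}$ terms in the worst case, whatever penalty is used. Theorem 2 and Proposition 1 are also proved in Section 5. Learning rates are derived in Section 6.

## 2 General Analysis

Call a finite family of nonzero vectors *nearly orthogonal* if the Gram matrix of the normalized vectors $u_j$ has its spectrum in $[1/2,3/2]$. The empty family is allowed. If $P$ is the orthogonal projection onto the span of such a family, then
$$\tfrac12P\preceq\sum_j u_j\otimes u_j\preceq\tfrac32P. \tag{4}$$
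The part of our construction that does not depend on $f$ is the next theorem, proved in Section 4.

**Theorem 3.** *There is an absolute constant $c_1>0$ such that, for every $K$ and $\rho_X$, there are finite subsets $T_1,T_2,\dots$ of the support of $\rho_X$ with the following property. Let $Q_t$ be the orthogonal projection onto $\{K_x:x\in T_1\cup\dots\cup T_t\}^\perp$, with $Q_0=I$. Then for each $t\ge1$ the family $\{Q_{t-1}K_x\}_{x\in T_t}$ is nearly orthogonal, and*
$$\|Q_tL_KQ_t\|\le2\kappa^2e^{-c_1t}. \tag{5}$$

**Remark 2.** The proof also gives a statement about matrices. After a symmetric permutation, every positive definite matrix of order $m$ and condition number $\chi$ has a block Cholesky factorization with $O(\log(2m\chi))$ pivot blocks, each of condition number at most 3 after diagonal scaling.

The theorem of Bourgain and Tzafriri [5, 17] supplies one well-conditioned block. Elimination by logarithmically many diagonally dominant blocks is known for Laplacian-type matrices [11]. Analyses of randomly pivoted Cholesky, such as [6], bound the number of pivots rather than the number of well-conditioned blocks.

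Theorem 3 gives every kernel an analogue of the classical hierarchical basis [18].

**Example 1.** Let $K(x,x')=\min\{x,x'\}$ on $[0,1]$, with Lebesgue measure. Take for $T_t$ the odd multiples of $2^{1-t}$ in $[0,1]$. The functions $Q_{t-1}K_x$ are multiples of the Faber–Schauder functions, which are exactly orthogonal in $\mathcal H_K$, and $\|Q_tL_KQ_t\|=4^{1-t}/\pi^2$. The construction below then approximates each whole level of the Faber–Schauder expansion of $f$ by a single feature.

For a general kernel, accuracy $\epsilon$ will require $O(\bar r^{-1}\log(1/\epsilon))$ levels and $O(\log(1/\epsilon))$ features per level.

## 3 A Sign Condition for Features

Suppose that $e=\sum_{x\in\mathcal S}\beta_xK_x$ and that $\beta_xe(x)>0$ for each $x\in\mathcal S$. Then $e$ is a feature of the measure with masses $\beta_x/e(x)$. In this section we extend this observation to many functions and one measure.

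A *chain* consists of a finite or infinite sequence of disjoint nonempty finite sets $\mathcal S_1,\mathcal S_2,\ldots\subset X$ whose kernel sections are linearly independent, together with functions $h_a=\sum_{x\in\mathcal S_a}\beta_xK_x$ satisfying the following condition. Let $P_a$ be the orthogonal projection onto
$$V_a=\operatorname{span}\{K_x:x\in\mathcal S_1\cup\dots\cup\mathcal S_a\},\qquad V_0=\{0\}.$$
We require that $e_a=(I-P_{a-1})h_a$ have norm one and that
$$\beta_xe_a(x)>0,\qquad x\in\mathcal S_a. \tag{6}$$
The $e_a$ are orthonormal. For a singleton $\mathcal S_a$, condition (6) is automatic, since $\beta_xe_a(x)=\langle h_a,e_a\rangle=1$. Chains of singletons give the Newton bases of [13].

**Lemma 1.** *Let a finite, possibly empty, chain be given, and let $Q$ project onto the orthogonal complement of its kernel sections. Suppose $\{QK_x\}_{x\in T}$ is nearly orthogonal, and let $\psi_0$ lie in its span. Then the chain can be prolonged by a partition of $T$, with new functions $e_1',\dots,e_l'$, so that $\psi_0=\sum_bc_be_b'$ and*
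$$\sum_{b>s}c_b^2\le4^{-s}\|\psi_0\|^2\qquad\text{for all }s\ge0.$$

*Proof.* Put $u_x=QK_x/\|QK_x\|$. Suppose some subsets of $T$ have already been appended, and let $T'$ consist of the remaining points. Let $Q'$ project onto the orthogonal complement of all sections used so far, and put $u_x'=Q'u_x$ and $\psi=Q'\psi_0$.

The Gram matrix of $\{u'_x\}_{x\in T'}$ is a Schur complement of that of $\{u_x\}_{x\in T}$, so its spectrum lies in $[1/2,3/2]$. With $b_x=\langle\psi,u_x'\rangle$, it follows that
$$\Big\|\psi-\sum_{x\in T'}b_xu_x'\Big\|\le\tfrac12\|\psi\|. \tag{7}$$

If $\psi=0$, append the remaining points as singletons, with coefficients $c_b=0$.

Otherwise let $\phi=\sum_{x\in T'}t_xb_xu_x'$ be nearest to $\psi$ subject to all $t_x\ge0$. By (7), $\|\psi-\phi\|\le\|\psi\|/2$, so $\mathcal S=\{x:t_xb_x\ne0\}$ is nonempty. For $x\in\mathcal S$, the number $t_x$ can be varied in both directions, and hence $\langle\phi,u'_x\rangle=b_x$. Thus $\phi$ is the orthogonal projection of $\psi$ onto $\operatorname{span}\{u_x':x\in\mathcal S\}$. Moreover,
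$$\phi=Q'\sum_{x\in\mathcal S}\frac{t_xb_x}{\|QK_x\|}K_x,\qquad \phi(x)=\|QK_x\|\,b_x\quad(x\in\mathcal S).$$
So $\phi/\|\phi\|$ satisfies (6), and we append $\mathcal S$. The next residual is $\psi-\phi$, whose norm is at most $\|\psi\|/2$. Induction completes the proof. □

We now show that the functions of a chain are close to features of a single measure.

**Lemma 2.** *Given a nonempty chain and numbers $\delta_a>0$, there is a probability measure $\mu$ with positive masses exactly on $\bigcup_a\mathcal S_a$ such that for every $a$:*

*(i) $\mu$ has a feature $\tilde e_a$ with $\|\tilde e_a-e_a\|\le\delta_a$;*

*(ii) there is a sum $\tilde V_a$ of eigenspaces of $L_\mu$, for positive eigenvalues, with $\dim\tilde V_a\le\dim V_a$ and $\operatorname{dist}(v,\tilde V_a)\le\delta_a\|v\|$ for all $v\in V_a$.*

*If $K$ has no zeros, the eigenvalues in (i) can be made simple.*

*Proof.* It suffices to construct a finite measure and normalize it. For $x\in\mathcal S_a$, put $w_x^0=\beta_x/e_a(x)>0$ and $J_x=[w_x^0/2,2w_x^0]$. Decrease $\delta_a$ so that $\|e-e_a\|\le\delta_a$ implies $\beta_x/e(x)\in J_x$ for all $x\in\mathcal S_a$.

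For $w\in\Omega=\prod_xJ_x$ and scales $\eta_a>0$, give the point $x\in\mathcal S_a$ the mass $\eta_aw_x$. Then
$$L_\mu=\sum_aL_a,\qquad L_a=\eta_a\sum_{x\in\mathcal S_a}w_xK_x\otimes K_x .$$
Write $L_{<a}$, $L_{\le a}$ and $L_{>a}$ for the partial sums. The range of $L_{\le a}$ is $V_a$. Its nonzero eigenvalues are at least some $\ell_a>0$, which depends on $\eta_1,\dots,\eta_a$ but not on $w$. Therefore, uniformly in $w$ and in operator norm,
$$R_a:=(I-L_{<a}/\eta_a)^{-1}\longrightarrow I-P_{a-1}\qquad\text{as }\eta_a\to0. \tag{8}$$

Choose $\eta_1,\eta_2,\dots$ successively, so small that the total mass is finite and, for all $a$ and $w$,
$$\|L_{>a}\|\le\frac{\delta_a\ell_a}2,\qquad \tilde e_a:=\Big(I-\frac{L_{<a}+L_{>a}}{\eta_a}\Big)^{-1}h_a\ \text{ exists},\qquad\|\tilde e_a-e_a\|\le\delta_a. \tag{9}$$
This is possible by (8). Indeed, once $\|R_ah_a-e_a\|\le\delta_a/2$, condition (9) only requires $\|L_{>a}\|$ to be below some $\delta_a'>0$. That follows from the conditions $\|L_b\|\le2^{-b}\min_{a<b}\delta_a'$ on later scales.

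The map $w\mapsto(\beta_x/\tilde e_a(x))_{a,\,x\in\mathcal S_a}$ sends the compact convex set $\Omega$ to itself. It is continuous in the product topology, because $\sum_aL_a$ converges uniformly in $w$. By the Schauder–Tychonoff theorem it has a fixed point. At that point,
$$L_a\tilde e_a=\eta_ah_a=\eta_a\tilde e_a-(L_{<a}+L_{>a})\tilde e_a,$$
which proves (i).

For (ii), let $\tilde V_a$ be the sum of the eigenspaces with eigenvalue greater than $\delta_a\ell_a/2$. On unit vectors of $V_a^\perp$, the quadratic form of $L_\mu$ is at most $\delta_a\ell_a/2$, so $\dim\tilde V_a\le\dim V_a$. Any $v\in V_a$ can be written as
$$v=L_{\le a}y=L_\mu y-L_{>a}y,\qquad\|y\|\le\|v\|/\ell_a .$$
Each of the last two terms is within $\delta_a\|v\|/2$ of $\tilde V_a$. This proves (ii).

Now suppose that $K$ has no zeros. In this case we choose the weights by induction instead of by a fixed point. Given $L_{<a}$, consider the matrix
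$$G=(\langle R_aK_x,K_{x'}\rangle)_{x,x'\in\mathcal S_a}.$$
Its entries are rational functions of $\eta_a$ that tend to $K(x,x')\ne0$ as $\eta_a\to\infty$. So we can take $\eta_a$ arbitrarily small with all entries of $G$ nonzero and $\|R_ah_a-e_a\|\le\delta_a/4$.

For $b\in\mathbb R^{\mathcal S_a}$ near $(\beta_x)$, put
$$e=R_a\sum_xb_xK_x,\qquad w_x=\frac{b_x}{e(x)}=\frac{b_x}{(Gb)_x}>0 .$$
As above, $L_{\le a}e=\eta_ae$. Any solution of $L_{\le a}\psi=\eta_a\psi$ has the form $\psi=R_a\sum_xb_x'K_x$ with $b'_x=w_x\psi(x)$. The vector $b'$ therefore lies in the kernel of
$$G-\operatorname{diag}\big((Gb)_x/b_x\big).$$

Fix $x_0\in\mathcal S_a$. The principal minor of this matrix that omits $x_0$ is a polynomial in $b_{x_0}$, with leading coefficient $\prod_{x\ne x_0}(-G_{xx_0}/b_x)\ne0$. We may thus choose $b$ so that the minor is nonzero and $\|e-e_a\|\le\delta_a/2$. Then $\eta_a$ is a simple eigenvalue of $L_{\le a}$.

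A simple isolated eigenvalue and its eigenfunction persist under small perturbations. Taking the later scales small enough gives (i) with a simple eigenvalue. It also gives the first inequality in (9), and hence (ii). □

## 4 Preliminary Analysis for Block Selection

We begin with a weighted form of the Bourgain–Tzafriri selection theorem. The method, random sampling followed by Grothendieck factorization, is that of [5, 15, 17].

Let $u_1,\dots,u_m$ be unit vectors, and let $p_j,\omega_j>0$ satisfy
$$B:=\sum_jp_ju_j\otimes u_j\preceq I,\qquad\sum_jp_j\omega_j=1. \tag{10}$$
Then $p_j\le1$, and the Schwarz inequality gives
$$\sum_jp_j\sqrt{\omega_j}\,|\langle h,u_j\rangle|\le\|h\|\qquad\text{for all }h. \tag{11}$$
For $0<\tau\le1$, let $\xi_j$ be independent Bernoulli variables with means $\tau p_j$, and put $\mathcal R=\{j:\xi_j=1\}$. For an index set $J$, write
$$\omega(J)=\sum_{j\in J}\omega_j,\qquad z_J=\sum_{j\in J}\varepsilon_j\xi_j\sqrt{\omega_j}\,u_j,$$
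where the $\varepsilon_j$ are independent random signs. Note that $\mathbb E\|z_J\|\le\sqrt\tau$.

We use two standard facts.

*Symmetrization and contraction* [12, Chapters 4 and 6]. For a bounded set $\mathcal Z$, 1-Lipschitz functions $\varphi_j$ vanishing at 0, and either choice of sign,
$$\mathbb E\sup_{h\in\mathcal Z}\ \pm\sum_{j\in J}(\xi_j-\tau p_j)\,\varphi_j\big(\sqrt{\omega_j}\langle h,u_j\rangle\big)\le2\,\mathbb E\sup_{h\in\mathcal Z}\langle h,z_J\rangle. \tag{12}$$

*Grothendieck factorization* [17, Theorem 5.3]. For every real symmetric matrix $H$ there is a nonnegative diagonal matrix $\Delta$ with
$$-\Delta\preceq H\preceq\Delta,\qquad\operatorname{tr}\Delta\le2\|H\|_{\infty\to1},$$
where $\|H\|_{\infty\to1}=\max_{|s_i|,|t_j|\le1}\sum_{i,j}s_it_jH_{ij}$.

**Lemma 3.** *Under (10), one can choose $T=T(\mathcal R)\subset\mathcal R$ so that $\{u_j\}_{j\in T}$ is nearly orthogonal and $\mathbb E\,\omega(\mathcal R\setminus T)\le80\tau^{3/2}$.*

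*Proof.* Let $H_{ij}=\xi_i\xi_j\sqrt{\omega_i\omega_j}\langle u_i,u_j\rangle$ for $i\ne j$, and $H_{ii}=0$. For a fixed index set $J$,
$$\|H_{J\times J^c}\|_{\infty\to1}=\sup_{h\in\mathcal Z}\sum_{i\in J}\xi_i\sqrt{\omega_i}|\langle h,u_i\rangle|,\qquad\mathcal Z=\Big\{\sum_{j\notin J}t_j\xi_j\sqrt{\omega_j}u_j:|t_j|\le1\Big\}.$$
Applying (11) and (12) to the unit ball gives
$$\mathbb E\sup_{h\in\mathcal Z}\|h\|=\mathbb E\sup_{\|y\|\le1}\sum_{j\notin J}\xi_j\sqrt{\omega_j}|\langle y,u_j\rangle|\le\tau+2\sqrt\tau\le3\sqrt\tau .$$
The set $\mathcal Z$ is independent of $(\xi_i)_{i\in J}$. Using (11) and (12) conditionally on it, and then (11) once more, we find
$$\mathbb E\|H_{J\times J^c}\|_{\infty\to1}\le3\tau^{3/2}+2\,\mathbb E\sum_{j\notin J}\xi_j\sqrt{\omega_j}|\langle z_J,u_j\rangle|\le3\tau^{3/2}+2\tau\,\mathbb E\|z_J\|\le5\tau^{3/2}.$$
The matrix $H$ is four times the average over all $J$ of the matrices $H_{J\times J^c}$, extended by zeros. Hence $\mathbb E\|H\|_{\infty\to1}\le20\tau^{3/2}$.

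Take $\Delta$ from the Grothendieck factorization of $H$, and let $T=\{j\in\mathcal R:\Delta_{jj}\le\omega_j/2\}$. The Gram matrix of $\{u_j\}_{j\in T}$ differs from the identity by at most $1/2$ in norm. Also $\omega(\mathcal R\setminus T)\le2\operatorname{tr}\Delta\le4\|H\|_{\infty\to1}$. □

Eliminating one such block need not reduce the norm or the trace of a Gram matrix by a fixed factor. We use a quantity that combines the two. For vectors $v=(v_1,\dots,v_m)$ with Gram matrix $A$, define
$$\Phi(v)=\min\{\operatorname{tr}(AD):\ D\text{ diagonal},\ A\preceq D\}.$$
Since $\operatorname{tr}A^2\le\operatorname{tr}(AD)$ for every feasible $D$, and $D=\|A\|I$ is feasible,
$$\|A\|^2\le\Phi(v)\le\|A\|\operatorname{tr}A. \tag{13}$$

**Lemma 4.** *There is an absolute constant $c_0>0$ such that every finite family $v$ has a nearly orthogonal subfamily $\{v_j\}_{j\in T}$ for which*
$$\Phi(Qv_1,\dots,Qv_m)\le(1-c_0)\,\Phi(v),$$
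*where $Q$ is the orthogonal projection onto $\{v_j:j\in T\}^\perp$.*

*Proof.* Discard zero vectors. If any vectors remain, scale them so that $\Phi(v)=1$, and let $D=\operatorname{diag}(d_j)$ be optimal. Put
$$u_j=\frac{v_j}{\|v_j\|},\qquad p_j=\frac{\|v_j\|^2}{d_j},\qquad q_j=\|v_j\|^2d_j=p_jd_j^2 .$$
Then $\sum_jq_j=1$, and $A\preceq D$ means that $B=\sum_jp_ju_j\otimes u_j\preceq I$. Fix $\tau=2000^{-2}$ and $\theta_0=\tau/2500$, so that
$$80\tau^{3/2}\le\tau/24,\qquad2\sqrt{\tau\theta_0}\le\tau/24 .$$
Write $P=I-Q$, and let $A'\preceq A$ be the Gram matrix of the $Qv_j$. We distinguish two cases according to the size of
$$\theta=\sum_iq_i\langle Bu_i,u_i\rangle .$$

*Case 1: $\theta\ge\theta_0$.* Here we shorten the vectors and keep $D$. The weights $\omega_j=\theta^{-1}\sum_iq_i\langle u_i,u_j\rangle^2$ satisfy (10). Since $\mathbb E\,\omega(\mathcal R)=\tau$, Lemma 3 gives a set $T$ with $\omega(T)\ge\tau/2$. By (4),
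$$\Phi(Qv)\le\operatorname{tr}(A'D)=1-\sum_iq_i\|Pu_i\|^2\le1-\tfrac23\theta\,\omega(T)\le1-\tau\theta_0/3 .$$

*Case 2: $\theta<\theta_0$.* Here we improve $D$. Use Lemma 3 with $\omega_j=d_j^2$. Define
$$F_j(h)=\min\{d_j|\langle h,u_j\rangle|,\,d_j^2\},\qquad\Lambda(h)=\sum_j\|v_j\|^2|\langle h,u_j\rangle|,$$
and let $\mathcal Z=\{B^{1/2}y:\|y\|\le1\}$. From $\min\{t,\omega\}\ge t-t^2/(4\omega)$ we get
$$\sum_jp_jF_j(h)\ge\Lambda(h)-\tfrac14,\qquad h\in\mathcal Z. \tag{14}$$
By (12), the nonnegative variable $Z=\sup_{h\in\mathcal Z}\sum_j(\tau p_j-\xi_j)F_j(h)$ satisfies
$$\mathbb EZ\le2\,\mathbb E\big\|B^{1/2}z_{\{1,\dots,m\}}\big\|\le2\sqrt{\tau\theta}\le\tau/24 .$$
By Markov's inequality, with probability at least $1-\frac13-\frac14$ we have both
$$Z+\omega(\mathcal R\setminus T)\le\tau/4\qquad\text{and}\qquad\omega(\mathcal R)\le4\tau .$$

Fix such an outcome. For $h\in\mathcal Z$, we use (14), the bound $F_j\le\omega_j$ and (4) to obtain
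$$\tau\big(\Lambda(h)-\tfrac12\big)\le\sum_{j\in T}F_j(h)\le\omega(T)^{1/2}\Big(\sum_{j\in T}\langle h,u_j\rangle^2\Big)^{1/2}\le\sqrt{6\tau}\,\|Ph\| .$$
By homogeneity,
$$\Lambda(B^{1/2}y)\le\tfrac12\|y\|+\sqrt{6/\tau}\,\|PB^{1/2}y\|\qquad\text{for all }y. \tag{15}$$

Next, $A'_{jj}\le\|v_j\|^2$, so semidefinite programming duality gives
$$\Phi(Qv)\le\min_{A'\preceq\operatorname{diag}(d')}\sum_j\|v_j\|^2d_j'=\max\{\operatorname{tr}(A'Y):Y\succeq0,\ Y_{jj}=\|v_j\|^2\}.$$
There is no duality gap, as both programs are strictly feasible. We bound the maximum by the Gaussian argument familiar from the little Grothendieck theorem.

Let $(\zeta_j)$ be a centered Gaussian vector whose covariance is an optimal $Y$, and put $h=\sum_j\zeta_jv_j$. Then
$$\Phi(Qv)\le\mathbb E\|h\|^2-\mathbb E\|Ph\|^2. \tag{16}$$
The map $U:t\mapsto\sum_jt_jv_j/\sqrt{d_j}$ satisfies $UU^*=B$. Its polar decomposition shows that $h=B^{1/2}y$ with $\|y\|^2\le\sum_jd_j\zeta_j^2$. In particular, $\mathbb E\|h\|^2\le\mathbb E\|y\|^2\le1$.

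If $\mathbb E\|Ph\|^2\ge\tau/900$, then (16) gives $\Phi(Qv)\le1-\tau/900$.

Otherwise, since each $\langle h,u_j\rangle$ is a centered Gaussian variable, (15) yields
$$\begin{aligned}\mathbb E\|h\|^2&=\sum_j\|v_j\|\,\mathbb E\big(\zeta_j\langle h,u_j\rangle\big)\le\sum_j\|v_j\|^2\big(\mathbb E\langle h,u_j\rangle^2\big)^{1/2}\\&=\sqrt{\frac\pi2}\;\mathbb E\Lambda(h)\le\sqrt{\frac\pi2}\Big(\frac12+\frac{\sqrt6}{30}\Big)<\frac34 ,\end{aligned}$$
and (16) gives $\Phi(Qv)<3/4$. The lemma follows with $c_0=\tau\theta_0/3$. □

*Proof of Theorem 3.* We proceed in stages $n=0,1,\dots$, adding $2^n$ blocks at stage $n$. By the law of large numbers in the Hilbert–Schmidt norm, there are points $x_1,\dots,x_m$ in the support of $\rho_X$, depending on $n$, with
$$\|L_K-L_{\mu_{\mathbf x}}\|\le\kappa^2e^{-c_02^{n-1}} .$$
Let $Q$ be the current projection, and put $v_j=QK_{x_j}/\sqrt m$. By (13), $\Phi(v)\le\kappa^4$.

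Apply Lemma 4 successively $2^n$ times, and take the selected points as the next blocks. At the end of the stage, $t=2^{n+1}-1$, and (13) gives $\|Q_tL_{\mu_{\mathbf x}}Q_t\|\le\kappa^2e^{-c_02^{n-1}}$. Hence
$$\|Q_tL_KQ_t\|\le2\kappa^2e^{-c_02^{n-1}} .$$
The left side is nonincreasing in $t$. For $2^{n+1}-1\le t<2^{n+2}-1$ we have $2^{n-1}>t/8$, so (5) holds with $c_1=c_0/8$. □

The matrix statement in Remark 2 follows from Lemma 4 and (13). Initially $\Phi\le m\lambda_{\max}(A)^2$, while every nonempty Schur complement of $A$ has $\Phi\ge\lambda_{\min}(A)^2$.

## 5 Error Analysis

We first combine the results of the two previous sections.

*Proof of Theorem 1.* We may assume $f\ne0$. If $r>1/2$, replace $g$ by $L_K^{r-1/2}g$ and $r$ by $1/2$. This does not increase $\Gamma:=\kappa^{2r}\|g\|$, so we may assume $r\le1/2$. Note that $\|f\|\le\Gamma$.

Take the blocks of Theorem 3. For a unit vector $h$, Jensen's inequality gives $\|L_K^rh\|\le\langle L_Kh,h\rangle^r$. Applying this in the range of $Q_t$, we obtain
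$$\|Q_tf\|\le\|Q_tL_KQ_t\|^r\|g\|\le\sqrt2\,\Gamma e^{-c_1rt}.$$
Thus $f$ is the orthogonal sum of the functions $(Q_{t-1}-Q_t)f$. Apply Lemma 1 to each of them in turn. This produces a chain with $f=\sum_ac_ae_a$.

For integers $s,t\ge1$, let $\mathcal I$ index the first $s$ sets in each of the first $t$ blocks, or all sets of a block if it has fewer. Then $|\mathcal I|\le st$, and
$$\Big(\sum_{a\notin\mathcal I}c_a^2\Big)^{1/2}\le\Gamma\big(\sqrt2e^{-c_1rt}+2^{-s}\big). \tag{17}$$

Put $n_a=\dim V_a$. Take $\mu$ from Lemma 2 with $\delta_a=2^{-n_{a+1}}$, or with $\delta_a=2^{-n_a}$ if $a$ is the last index of the chain. This measure does not depend on $s$ or $t$.

Let $b\ge0$ be the largest index with $n_b\le st$. If $b$ is the last index of the chain, then $f$ lies in $E:=V_b$, which is the range of $L_\mu$, and the error is zero. Otherwise $n_{b+1}>st$, so $\sum_{a\ge\max\{b,1\}}\delta_a\le2^{1-st}$. In this case let
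$$E=\tilde V_b+\operatorname{span}\{\tilde e_a:a\in\mathcal I,\ a>b\},\qquad\tilde V_0=\{0\}.$$
The space $E$ is spanned by at most $2st$ features. Since $f=P_bf+\sum_{a>b}c_ae_a$ and $|c_a|\le\Gamma$, Lemma 2 and (17) give
$$\operatorname{dist}(f,E)\le\Gamma\big(\sqrt2e^{-c_1rt}+2^{-s}+2^{1-st}\big). \tag{18}$$

Given $k$, choose $s=\lfloor\sqrt{rk/2}\rfloor$ and $t=\lfloor s/r\rfloor$. If $s\ge1$, then $2st\le k$ and $rt\ge s/2$, and (3) follows from (18). If $s=0$, then (3) follows from $\|f\|\le\Gamma$.

When $K$ has no zeros, take the eigenvalues in Lemma 2(i) to be simple. Then $E$ is the spectral subspace of $L_\mu$ for a finite set of positive, hence isolated, eigenvalues. For independent samples from $\mu$, almost surely $\|L_{\mu_{\mathbf x}}-L_\mu\|\to0$. The corresponding spectral projections of $L_{\mu_{\mathbf x}}$ then converge in norm to the projection onto $E$, and eventually have the same rank. This proves the second statement. □

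The lower bound uses Cauchy matrices with nodes in geometric progression, a configuration familiar from Newman's root-exponential rational approximation [14]. Their displacement equation is a standard tool for estimating singular values [2]. Here it controls the features of all measures at once.

**Lemma 5.** *Let $K$ be strictly positive definite on $\{1,\dots,N\}$. Suppose that $a_1\ge\dots\ge a_N>0$ and that*
$$(a_i+a_j)K(i,j)=f(i)f(j)\qquad\text{for all }i,j. \tag{19}$$
*Then $\|f\|^2=2\sum_ia_i$, and $\sigma_k(f,\mu)^2\ge2\sum_{i>k}a_i$ for every finite measure $\mu$.*

*Proof.* Multiplying the matrix identity (19) by the inverse of the kernel matrix and taking the trace gives the formula for $\|f\|^2$.

Let $\psi_1,\dots,\psi_l$, with $l\le k$, be orthonormal features of $\mu$ with eigenvalues $\nu_b$. The vectors $U_b=\big(\sqrt{\mu_i/\nu_b}\,\psi_b(i)\big)_{i=1}^N$ are orthonormal in $\mathbb R^N$. We have $\psi_b=\sum_i\beta_iK_i$ with $\beta_i=\mu_i\psi_b(i)/\nu_b$, so by (19),
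$$\langle f,\psi_b\rangle^2=\sum_{i,j}\beta_i\beta_j(a_i+a_j)K(i,j)=2\sum_ia_i\beta_i\psi_b(i)=2\sum_ia_iU_b(i)^2 .$$
The numbers $\sum_bU_b(i)^2$ lie in $[0,1]$ and add up to $l$. Therefore $\sum_b\langle f,\psi_b\rangle^2\le2\sum_{i\le k}a_i$. □

*Proof of Theorem 2.* Let $X$ be the one-point compactification of the disjoint union of the sets $X_N=\{1,\dots,N\}$, $N\ge1$. On $X_N$, put $h_N=\pi\sqrt{2r/N}$, $a_i=e^{-ih_N}$ and
$$K(i,j)=\frac1N\cdot\frac{2\sqrt{a_ia_j}}{a_i+a_j}=\frac1N\operatorname{sech}\frac{(i-j)h_N}2 .$$
Let $K$ vanish on all other pairs. By Poisson summation, for $h>0$ and $|\vartheta|\le\pi$,
$$\sum_{n\in\mathbb Z}\operatorname{sech}\Big(\frac{nh}2\Big)\cos n\vartheta=\frac{2\pi}h\sum_{l\in\mathbb Z}\operatorname{sech}\frac{\pi(\vartheta+2\pi l)}h\ge\frac{2\pi}he^{-\pi^2/h}.$$
The eigenvalues of every finite section of this Toeplitz matrix obey the same lower bound. So $K$ is a Mercer kernel with $\kappa\le1$, and $\mathcal H_K$ is the orthogonal sum of the $N$-dimensional spaces $\mathcal H_N$ associated with the $X_N$.

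Let $\rho_X$ give mass $6/(\pi^2N^3)$ to each point of $X_N$. On $\mathcal H_N$, the eigenvalues of $L_K$ are at least
$$b_N=\frac{12}{\pi N^4h_N}e^{-\pi^2/h_N}.$$
The function $f_N(i)=\sqrt{2a_i/N}$ on $X_N$ satisfies (19). Define
$$f=\sum_{N\ge1}\frac{b_N^r}{2N}\,\frac{f_N}{\|f_N\|}.$$
Then (1) holds with $\|g\|^2\le\sum_N(2N)^{-2}<1$.

For any $\mu$, the operator $L_\mu$ preserves each $\mathcal H_N$. The component in $\mathcal H_N$ of a feature of $\mu$ is therefore either zero or a feature of $\mu|_{X_N}$. Lemma 5 with $N=k+1$ gives
$$\sigma_k(f,\mu)\ge\frac{b_N^r}{2N}\Big(\frac{a_N}{\sum_ia_i}\Big)^{1/2}\ge\frac1{2N^{3/2}}\Big(\frac{12}{\pi N^4h_N}\Big)^re^{-\pi\sqrt{2rN}}.$$
Since $\pi\sqrt2<5$, the theorem follows. □

*Proof of Proposition 1.* Let $n=12k$, and assume $\lambda_n>0$. Let $V$ be spanned by the first $n$ eigenfunctions of $L_K$, with orthogonal projection $P_V$. Take a standard Gaussian vector $\zeta$ in $V$, independent of the system. By the Schwarz inequality,
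$$\mathbb E\sup_{|\mathcal I|\le k}\sum_{a\in\mathcal I}\langle\zeta,\psi_a\rangle^2\le\Big(3k\,\mathbb E\sum_a\|P_V\psi_a\|^4\Big)^{1/2}\le\sqrt{3kn}=\tfrac12\,\mathbb E\|\zeta\|^2 .$$
So some unit vector $u\in V$ has mean square $k$-term error at least $1/2$. Take $f=\lambda_n^ru$. □

## 6 Logarithmic Sparsity with Minimax Learning Rates

Theorem 1 can be applied with the empirical measure in place of $\rho_X$. The new weights then depend only on the observed data.

**Corollary 1.** *Assume $|y_j|\le M$, and let $\lambda>0$. Let*
$$\hat f=\sum_{\lambda_i^{\mathbf x}\ge\lambda}t_iS_i^{\mathbf z}\phi_i^{\mathbf x},\qquad|t_i|\le1 .$$
*Then there are a probability measure $\mu$ on $\{x_1,\dots,x_m\}$ and a combination $\tilde f$ of at most $C'\log^2(2+m\kappa M/\lambda)$ features of $\mu$ such that $\|\tilde f-\hat f\|\le1/m$. The constant $C'$ is absolute.*

*Proof.* The functions $\phi_i^{\mathbf x}/\sqrt{\lambda_i^{\mathbf x}}$ are orthonormal on the data, so Bessel's inequality gives
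$$\sum_i\lambda_i^{\mathbf x}(S_i^{\mathbf z})^2\le M^2. \tag{20}$$
Hence $\hat f=L_{\mu_{\mathbf x}}^{1/2}g$ with $\|g\|\le M/\lambda$. Apply (3) with $\rho_X=\mu_{\mathbf x}$ and $r=1/2$. □

By (20), every nonzero term of (2) has $\lambda_i^{\mathbf x}\ge\gamma^2/(4M^2)$. The choices in [9] have $\gamma\gtrsim m^{-1/2}$. So all learning rates proved there are retained with $O(\log^2m)$ features of the reweighted sample.

The corollary also covers spectral cut-off, where all $t_i=1$. Let the data be independent and identically distributed, with bounded outputs, input distribution $\rho_X$, and regression function $f_\rho$ satisfying (1). Suppose $\lambda_i\le Di^{-\alpha}$ with $\alpha>1$. Blanchard and Mücke [4] prove that spectral cut-off with $\lambda\asymp m^{-\alpha/(2\alpha r+\alpha+1)}$ has root mean square error
$$O\big(m^{-\frac{\alpha r}{2\alpha r+\alpha+1}}\big)$$
in $\mathcal H_K$, and that this rate is minimax optimal when $\lambda_i\asymp i^{-\alpha}$.

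By Corollary 1, the same rate is attained with $O(\log^2m)$ features. When $\lambda_i\asymp i^{-\alpha}$, Proposition 1 shows that any orthonormal system built from the inputs alone needs at least of order $m^{1/(2\alpha r+\alpha+1)}$ terms to attain it uniformly over $\|g\|\le1$.

## 7 Further Remarks and Discussion

The polylogarithmic sparsity that [9] obtains from exponential eigenvalue decay is available for every Mercer kernel once the sample may be reweighted. The information needed to describe $f$ is then carried largely by the weights. Corollary 1 therefore gives no saving in storage. It shows that the number of nonzero coefficients measures the complexity of an output only when the sampling measure is fixed independently of the target.

Our weights are very strongly graded, and we give no bound on the sample size in the second part of Theorem 1. We also do not claim that (2), run on noisy values of $f$ at points drawn from $\mu$, selects the features in (3). That algorithm ranks features by $\lambda_i^{\mathbf x}|S_i^{\mathbf z}|$, while $\sigma_k$ ranks them by the size of the coefficient alone.

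Some hypothesis on $K$ is needed to pass from real weights to ordinary samples. For a diagonal kernel whose nonzero diagonal entries are rationally independent, every empirical feature of every unweighted sample is a multiple of a single section $K_x$.

Theorems 1 and 2 determine the worst-case dependence on $k$ for every $r$, and the joint dependence of the exponent on $r$ and $k$ for $r\le1/2$. We do not know whether the exponent continues to grow like $\sqrt r$ for large $r$. The exact rate for particular families, such as Sobolev kernels in several variables, is also open.
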